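# The Cost of Learning in Queueing Networks

Claude

*Autonomous unpublished manuscript*

### How Much Backlog Does an Unknown Service Rate Cause?

**Abstract.** We study scheduling in a queueing network whose service rates and routing probabilities are unknown. The *cost of learning* is the largest increase in time-averaged backlog caused by this ignorance. Previous upper and lower bounds on it differ by a logarithmic factor for one queue and by a polynomial factor for several queues. We give a policy whose cost is at most $231\sum_n M_nK_n/\varepsilon$. Here $\varepsilon$ is the unknown traffic slackness, $K_n$ is the number of servers that can affect queue $n$, and $M_n$ is the number of them that can work simultaneously. We also prove a worst-case lower bound of the same order. For matching $N$ queues to $d$ workers, this replaces the bound $\tilde O(N^{3.5}d/\varepsilon)$ by the optimal $O(Nd/\varepsilon)$. The analysis has an asymmetry between underestimation and overestimation like the one that appears in bad arm existence checking.

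## 1 Introduction

A wireless base station or a service platform must often assign jobs to servers before it knows how fast those servers are. Every attempt on a slow server adds to the backlog. A reasonable learning policy recovers from such attempts eventually, so long-run averages do not reveal how congested the system becomes in the meantime.

Freund et al. (2023) measured this congestion by the *cost of learning in queueing* (CLQ), the maximum over all horizons of the excess time-averaged backlog. For one queue with $K$ servers and traffic slackness $\varepsilon$, they proved a lower bound $\Omega(K/\varepsilon)$ and an upper bound $O(K\ln(K/\varepsilon)/\varepsilon)$. For $N$ queues with at most $M_\Sigma$ servers active at a time, they combined upper confidence bounds with the MaxWeight rule of Tassiulas and Ephremides (1992) and obtained $\tilde O(\sqrt N KM_\Sigma^2/\varepsilon)$. They also extended this bound to networks. Related work studies the asymptotic regret of a queue (Krishnasamy et al. 2016; Stahlbuhk et al. 2021) and stability under changing rates (Yang et al. 2023). To our knowledge, it has remained open whether the logarithm and the polynomial factor are necessary.

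Our problem is related to the *bad arm existence checking problem* of Tabata et al. (2019), which asks whether some arm has a mean above a threshold. Underestimation there matters only for one arm that witnesses the answer, whereas overestimation matters for every arm. Their policy $\mathrm{APT_P}$ uses the index $\sqrt j(\hat\mu(j)-\theta)$ of an arm drawn $j$ times. Their analysis summarizes the witness by the minimum of its index over all $j$, and charges the other arms by summing tail probabilities.

Traffic slackness is also an existence statement. For one queue, it says that some server's rate exceeds the arrival rate by $\varepsilon$. For a network, the witness is a distribution over schedules. We therefore account for the two kinds of error separately. Underestimation is averaged over the witness, using one running minimum per rate. Overestimation is summed over all servers.

Networks bring a further difficulty: MaxWeight multiplies each estimation error by a queue length, and that length depends on errors made elsewhere. We record the service that was promised but not delivered as a *debt*, cap the debt at half the queue length, and schedule according to the queue length minus the debt. Overestimation is then multiplied only by the debt, which is controlled by the errors at that queue alone.

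The resulting policy has cost $O(\sum_nM_nK_n/\varepsilon)$ in every network (Theorem 2), and this order is optimal in the worst case (Theorem 1). In particular, the optimal cost is $\Theta(K/\varepsilon)$ for single-hop systems in which each queue uses a bounded number of servers at a time, however the queues interfere. If at most one job arrives at each queue per slot, a variant for single-hop systems replaces $M_n$ by $\ln^{3/2}(eM_n)$ (Theorem 3).

## 2 Preliminary

There are $N$ queues and $K$ servers. Server $k$ takes jobs from queue $o(k)$ and has a known set $\mathcal D_k\not\ni o(k)$ of possible destinations. When it is used, the job stays, leaves the system, or moves to a queue in $\mathcal D_k$. A system is *single-hop* if every $\mathcal D_k$ is empty.

A *schedule* is a set of servers. The family $\Sigma$ of allowed schedules is known and closed under taking subsets. A worker who can serve several queues is represented by several servers that never occur in the same schedule. Define
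$$
\mathcal K_n=\{k: n=o(k)\text{ or }n\in\mathcal D_k\},\qquad K_n=|\mathcal K_n|,\qquad M_n=\max_{\sigma\in\Sigma}|\sigma\cap\mathcal K_n| .
$$

For $k\in\mathcal K_n$, let $X_{k,n}(j)$ be the decrease of queue $n$ caused by the $j$th use of server $k$. It lies in $\{x_{k,n}-1,x_{k,n}\}$, where $x_{k,n}=1$ if $n=o(k)$ and $x_{k,n}=0$ otherwise. Its mean $\mu_{k,n}$ is unknown, and $\hat\mu_{k,n}(j)$ denotes the average of its first $j$ values. The outcomes of each server are i.i.d., and different servers are independent. The arrival vectors $A(t)$ are i.i.d. and independent of the servers, with $A_n(t)\in\{0,\dots,M_n\}$ and unknown means $\lambda_n$.

The queues start at $Q(1)=0$. In slot $t$, a policy chooses an *admissible* schedule $\sigma(t)\in\Sigma$, meaning one with at most $Q_n(t)$ servers of origin $n$ for each $n$. It then observes their outcomes and the arrivals. If $S_n(t)$ is the net decrease of queue $n$ caused by these servers, then
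$$
Q_n(t+1)=Q_n(t)+A_n(t)-S_n(t).
$$
The model of Freund et al. (2023) is the case $A_n(t)\le1$.

**Definition 1.** An instance has *slackness* $\varepsilon>0$ if some distribution on $\Sigma$, containing server $k$ with probability $\phi_k$, satisfies
$$
\sum_{k\in\mathcal K_n}\phi_k\mu_{k,n}\ge\lambda_n+\varepsilon\qquad\text{for all }n. \tag{1}
$$
We call this distribution a *witness*. For a policy $\pi$, let
$$
\overline Q_T(\pi)=\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathbb E_\pi[Q_n(t)],\qquad 
\mathrm{CLQ}(\pi)=\sup_{T\ge1}\ \sup_{\pi'}\bigl(\overline Q_T(\pi)-\overline Q_T(\pi')\bigr),
$$
where $\pi'$ ranges over non-anticipating policies that know all the parameters.

Any upper bound on $\sup_T\overline Q_T(\pi)$ also bounds $\mathrm{CLQ}(\pi)$. Table 1 lists the remaining notation.

**Table 1.** Notation list

| Symbol | Meaning |
|---|---|
| $\Gamma_n$, $\Gamma$ | $M_nK_n$ and $\sum_n\Gamma_n$ |
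| $J_k(t)$ | Number of uses of server $k$ before slot $t$ |
| $\overline S_n(t)$ | Net service promised to queue $n$ in slot $t$ |
| $D_n(t)$ | Debt of queue $n$ |
| $V_n(t)$ | Scheduling weight $Q_n(t)-D_n(t)$ |
| $z^+$, $\lVert Z\rVert$ | $\max\{z,0\}$ and $(\mathbb E[Z^2])^{1/2}$ |

## 3 Lower Bound on the Cost of Learning

Consider a single-hop system in which each of the $N$ queues has $M$ groups of $d$ servers, and a schedule contains at most one server from each group. We call it the *private system*.

In the *shared system*, we also require $d\ge2N$. For each $g$ and $i$, the $i$th servers of the $g$th groups of all queues represent one worker, so at most one of them can be scheduled. For $M=1$, this is the problem of matching $N$ queues to $d$ workers. Both systems have $\Gamma=NM^2d$.

**Theorem 1.** *Let $d\ge2^{15}$ and $0<\varepsilon\le M/8$. In either system, every policy $\pi$ has an instance of slackness $\varepsilon$ on which*
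$$
\mathrm{CLQ}(\pi)\ge\frac{\Gamma}{2^{14}\varepsilon}.
$$

*Proof.* See Appendix A. $\square$

**Remark 1.** The theorem holds even for policies that know $\varepsilon$ and the arrival distribution. The order of the bound for $N=M=1$ is due to Freund et al. (2023). The extension uses the averaging argument of Auer et al. (2002).

## 4 Algorithm

Algorithm 1, which we call $\mathrm{DMW}[\mathrm{UB}]$ (Debt-adjusted MaxWeight), takes as a parameter an optimistic estimate $\mathrm{UB}_{k,n}(t)\in[x_{k,n}-1,x_{k,n}]$ computed from the history before slot $t$.

> **Algorithm 1** $\mathrm{DMW}[\mathrm{UB}]$
>
> Set $D_n(1)=0$ for all $n$. For $t=1,2,\dots$:
>
> 1. Set $V_n(t)=Q_n(t)-D_n(t)$.
> 2. Choose an admissible schedule $\sigma(t)$ that maximizes $\sum_nV_n(t)\sum_{k\in\sigma\cap\mathcal K_n}\mathrm{UB}_{k,n}(t)$.
> 3. Set $\overline S_n(t)=\sum_{k\in\sigma(t)\cap\mathcal K_n}\mathrm{UB}_{k,n}(t)$.
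> 4. Use $\sigma(t)$ and observe the outcomes and arrivals.
> 5. Set $D_n(t+1)=\min\bigl\{(D_n(t)+\overline S_n(t)-S_n(t))^+,\ Q_n(t+1)/2\bigr\}$.

Step 5 ensures that
$$
0\le D_n(t)\le V_n(t)\le Q_n(t)\le2V_n(t). \tag{2}
$$

The optimistic estimate can be expressed by inverting the $\mathrm{APT_P}$ index. Let $j=J_k(t)\ge1$ and $h_n(t)=M_nt/K_n$. We take the largest threshold $\theta\le x_{k,n}$ at which $\sqrt j(\hat\mu_{k,n}(j)-\theta)\ge-(h_n(t)/j)^{1/4}$, namely
$$
\overline\mu_{k,n}(t)=\min\bigl\{x_{k,n},\ \hat\mu_{k,n}(j)+h_n(t)^{1/4}j^{-3/4}\bigr\}. \tag{3}
$$
For $j=0$, we set $\overline\mu_{k,n}(t)=x_{k,n}$.

These estimates are too tight to be valid for all servers simultaneously. A server used about $h_n(t)$ times can be underestimated with constant probability. We can tolerate this because underestimation enters the analysis only through its average under the witness.

**Remark 2.** Scaling exploration by the time available per arm comes from MOSS (Audibert and Bubeck 2009; Degenne and Perchet 2016), whose analysis also uses the running minimum of an index. Scheduling by auxiliary queue lengths is a standard technique (Bui et al. 2009; Neely 2010). The new ingredients are the capped debt in Step 5 and its analysis.

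## 5 Upper Bounds on the Cost of Learning

We first analyze the algorithm for an arbitrary estimate, written $\ast$, and then substitute two particular estimates.

### 5.1 Drift of Algorithm $\mathrm{DMW}[\ast]$

Fix a horizon $T$, and let sums over $t$ run from $1$ to $T$. Define
$$
L(t)=\sum_n\bigl(V_n(t)^2+D_n(t)^2\bigr),\qquad D_n^*=\max_{t\le T}D_n(t),
$$
$$
e_n(t)=\sum_{k\in\sigma(t)\cap\mathcal K_n}(\mathrm{UB}_{k,n}(t)-\mu_{k,n})^+,\qquad R_n=\sum_te_n(t).
$$
Thus $R_n$ is the total overestimation at queue $n$. We also use the martingale
$$
W_n(t)=\sum_{s=1}^t\Bigl(\sum_{k\in\sigma(s)\cap\mathcal K_n}\mu_{k,n}-S_n(s)\Bigr)
$$
and the second-order term
$$
B_n=\sum_t\mathbb E\bigl[(A_n(t)-\overline S_n(t))^2+(\overline S_n(t)-S_n(t))^2\bigr].
$$

**Lemma 1.** *Algorithm $\mathrm{DMW}[\ast]$ satisfies*
$$
\mathbb E[L(T+1)]\le2\sum_{t,n}\mathbb E\bigl[V_n(t)(\lambda_n-\overline S_n(t))+D_n(t)e_n(t)\bigr]+\sum_nB_n. \tag{4}
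$$
*Moreover,*
$$
\sum_t\mathbb E[D_n(t)e_n(t)]\le\|D_n^*\|\,\|R_n\|,\qquad \|D_n^*\|\le\|R_n\|+4\|W_n(T)\|. \tag{5}
$$

*Proof.* See Appendix B. $\square$

Ordinary MaxWeight would have $Q_n(t)e_n(t)$ in place of $D_n(t)e_n(t)$ in (4). The benefit of the debt is that (5) involves only the errors at queue $n$.

### 5.2 Cost of Learning of $\mathrm{DMW}[\overline\mu]$

**Theorem 2.** *On every instance of slackness $\varepsilon$, algorithm $\mathrm{DMW}[\overline\mu]$ satisfies*
$$
\mathrm{CLQ}\le\sup_{T\ge1}\overline Q_T\le\frac{231}{\varepsilon}\sum_{n=1}^NM_nK_n
\qquad\text{and}\qquad
\limsup_{T\to\infty}\overline Q_T\le\frac7\varepsilon\sum_{n=1}^NM_n^2 .
$$

*Proof.* See Appendix C. $\square$

The second bound shows that the dependence on $K_n$ is transient. The algorithm does not use $\varepsilon$, the horizon, or the arrival rates. Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, the minimax cost of learning is $\Theta(NM^2d/\varepsilon)$ in both the private and the shared system. In particular, it is $\Theta(K/\varepsilon)$ for one queue that uses one of $K$ servers at a time, and $\Theta(Nd/\varepsilon)$ for matching $N$ queues to $d$ workers.*

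### 5.3 Systems with Unit Arrivals

The instances of Theorem 1 have up to $M$ arrivals per queue in each slot. If $A_n(t)\le1$, most of the factor $M_n$ can be removed by adapting the index to the variance.

Consider a single-hop system, and omit the subscript $n=o(k)$ from the rates. For $j=J_k(t)\ge1$ and $h=\max\{1,t/K_n\}$, define
$$
\overline\mu'_k(t)=\max\bigl\{\theta\in[0,1]:\ \sqrt j(\hat\mu_k(j)-\theta)\ge-(h\theta/j)^{1/4}\bigr\}. \tag{6}
$$
For $j=0$, set $\overline\mu'_k(t)=1$.

**Theorem 3.** *There is a universal constant $C$ such that, on every single-hop instance with $A_n(t)\le1$ and slackness $\varepsilon\le1$, algorithm $\mathrm{DMW}[\overline\mu']$ satisfies*
$$
\mathrm{CLQ}\le\sup_{T\ge1}\overline Q_T\le\frac C\varepsilon\sum_{n=1}^NK_n\ln^{3/2}(eM_n).
$$

*Proof.* See Appendix D. $\square$

### 5.4 Comparison with Previous Bounds

Table 2 compares the results for unit arrivals. Here $M=\max_nM_n$, which is at most $M_\Sigma=\max_{\sigma\in\Sigma}|\sigma|$.

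**Table 2.** Bounds on the cost of learning

| System | Freund et al. (2023) | This paper | Worst-case lower bound |
|---|---|---|---|
| One queue, one server at a time | $O(K\ln(K/\varepsilon)/\varepsilon)$ | $O(K/\varepsilon)$ | $\Omega(K/\varepsilon)$ |
| $N$ queues, $d\ge 2N$ workers | $\tilde O(N^{3.5}d/\varepsilon)$ | $O(Nd/\varepsilon)$ | $\Omega(Nd/\varepsilon)$ |
| General single-hop | $\tilde O(\sqrt NKM_\Sigma^2/\varepsilon)$ | $O(K\ln^{3/2}(eM)/\varepsilon)$ | $\Omega(K/\varepsilon)$ |

**Remark 3.** A network has $P=K+\sum_k|\mathcal D_k|=\sum_nK_n$ unknown service and routing parameters. Theorem 2 bounds its cost by $231MP/\varepsilon$, with no further dependence on the number of queues or the length of the routes.

## 6 Conclusions

We determined the worst-case cost of learning in queueing networks, as a function of $\Gamma$ and $\varepsilon$, up to a universal constant. The algorithm charges underestimation only to a witness of stability and absorbs overestimation in a capped debt.

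Two questions remain. For unit arrivals and unbounded $M$, our single-hop bounds differ by a factor $\ln^{3/2}(eM)$. Also, our guarantees concern time averages, as the definition of CLQ does, and we have not proved the same bound at every individual time.

## A Proof of Theorem 1

Let $\gamma=2\varepsilon/M\le1/4$. In each group, give one *fast* server the rate $1/2+\gamma$ and the others the rate $1/2$. In the private system, choose the fast servers independently and uniformly. In the shared system, choose them by a uniform injection from queues to workers, independently for each $g$. Let $A_n(t)$ be binomial with parameters $M$ and $(1+\gamma)/2$. The fast servers form a schedule, so every such instance has slackness $M\gamma/2=\varepsilon$.

Fix one group and condition on the fast servers of all other groups. The fast server of this group is then uniform on a set of $d'\ge d/2$ candidates. Write $\mathbb E_i$ for expectation when candidate $i$ is fast, and $\mathbb E_0$ when this group has no fast server. Let $J_i$ count the uses of $i$ in the first $t$ slots.

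By the chain rule, the Kullback–Leibler divergence between the two laws of the history is
$$
-\tfrac12\ln(1-4\gamma^2)\,\mathbb E_0[J_i]\le4\gamma^2\,\mathbb E_0[J_i].
$$
Pinsker's inequality gives $\mathbb E_i[J_i]\le\mathbb E_0[J_i]+t\sqrt{2\gamma^2\mathbb E_0[J_i]}$. Since $\sum_iJ_i\le t$, Jensen's inequality yields
$$
\frac1{d'}\sum_i\mathbb E_i[J_i]\le t\Bigl(\frac2d+2\gamma\sqrt{\frac td}\Bigr)\le\frac t4
\qquad\text{for }t\le\frac d{256\gamma^2}.
$$
For these $t$, averaging over the instance gives
$$
\mathbb E[Q_n(t+1)]\ge Mt\,\frac{1+\gamma}2-M\Bigl(\frac t2+\frac{\gamma t}4\Bigr)=\frac{\varepsilon t}2 .
$$
Take $T=1+\lfloor d/(256\gamma^2)\rfloor$, so that $T-1\ge dM^2/(2^{11}\varepsilon^2)$. Some instance then has
$$
\overline Q_T(\pi)\ge\frac{N\varepsilon(T-1)}4\ge\frac\Gamma{2^{13}\varepsilon}.
$$

Let $\pi'$ use $\min\{M,Q_n(t)\}$ fast servers of each queue. Considering the cases $Q_n(t)\ge M$ and $Q_n(t)<M$ separately, we obtain
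$$
\mathbb E[Q_n(t+1)^2-Q_n(t)^2\mid Q_n(t)]\le-2\varepsilon Q_n(t)+3M^2 .
$$
Summation gives $\overline Q_T(\pi')\le3NM^2/(2\varepsilon)\le\Gamma/(2^{14}\varepsilon)$, because $d\ge2^{15}$. Subtracting the two bounds proves the theorem. $\square$

## B Proof of Lemma 1

Fix $n$ and $t$, omit them from the notation, and use primes for values at time $t+1$. Put $z=D+\overline S-S$, so that $Q'-z=V+A-\overline S$.

The convex function $f(y)=(Q'-y)^2+y^2$ is minimized at $Q'/2$. The new debt $D'$ is the projection of $z$ onto $[0,Q'/2]$, so it lies between $z$ and $Q'/2$. Hence
$$
V'^2+D'^2=f(D')\le f(z)=(V+A-\overline S)^2+(D+\overline S-S)^2 .
$$
Given the history and the chosen schedule, $A$ has mean $\lambda_n$ and $\overline S-S$ has mean at most $e_n(t)$. Expanding the squares and summing over $n$ and $t$ proves (4), since $D\ge0$ and $L(1)=0$.

The first inequality of (5) follows from $\sum_tD_n(t)e_n(t)\le D_n^*R_n$ and the Cauchy–Schwarz inequality. For the second, iterating $D'\le(D+\overline S-S)^+$ gives, for $t\le T$,
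$$
D_n(t)\le\max_{1\le s\le t}\sum_{r=s}^{t-1}(\overline S_n(r)-S_n(r))\le R_n+2\max_{s\le T}|W_n(s)| .
$$
Doob's $L^2$ inequality completes the proof. $\square$

## C Proof of Theorem 2

We bound underestimation in Lemma 2 and overestimation in Lemma 3. For $h>0$, define
$$
Y_{k,n}(h)=\Bigl(\mu_{k,n}-\inf_{j\ge1}\bigl\{\hat\mu_{k,n}(j)+h^{1/4}j^{-3/4}\bigr\}\Bigr)^+ .
$$
However often server $k$ has been used, $\overline\mu_{k,n}(t)\ge\mu_{k,n}-Y_{k,n}(h_n(t))$.

**Proposition 1.** *If $a>0$ and $z_i=a2^{-i}$, then $\sum_{i\in\mathbb Z}z_ie^{-\sqrt{z_i}}\le4$.*

*Proof.* The $i$th term is at most $2\int_{z_i/2}^{z_i}e^{-\sqrt z}\,dz$, and $\int_0^\infty e^{-\sqrt z}\,dz=2$. $\square$

**Lemma 2.** $\mathbb E[Y_{k,n}(h)^2]\le4/h$.

*Proof.* Omit the subscripts. We use the maximal inequality of Hoeffding (1963): for i.i.d. variables with mean $\mu$ in an interval of length one, and $a>0$,
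$$
\mathbb P\Bigl[\max_{j\le m}j(\mu-\hat\mu(j))\ge a\Bigr]\le e^{-2a^2/m}.
$$
If $Y(h)>y\ge0$, then $j(\mu-\hat\mu(j))>jy+(hj)^{1/4}$ for some $j$. Splitting into the ranges $2^i\le j<2^{i+1}$ gives
$$
\mathbb P[Y(h)>y]\le\sum_{i\ge0}\exp\bigl(-2^iy^2-\sqrt{h2^{-i}}\bigr). \tag{7}
$$
Multiplying by $2y$ and integrating, we get $\mathbb E[Y(h)^2]\le\sum_{i\ge0}2^{-i}e^{-\sqrt{h2^{-i}}}$. This is at most $4/h$ by Proposition 1. $\square$

**Lemma 3.** *Algorithm $\mathrm{DMW}[\overline\mu]$ satisfies $\|R_n\|\le8\sqrt{\Gamma_nT}$.*

*Proof.* For $a>0$, let $Z_k(a)=\sum_{j\ge1}(\hat\mu_{k,n}(j)-\mu_{k,n}-a)^+$. By Hoeffding's inequality, the second moment of the $j$th term is at most
$$
\int_0^\infty2ye^{-2j(y+a)^2}dy\le\frac{e^{-2ja^2}}{2j}.
$$
Minkowski's inequality therefore gives
$$
\|Z_k(a)\|\le\int_0^\infty\frac{e^{-za^2}}{\sqrt{2z}}\,dz=\frac{\sqrt{\pi/2}}a. \tag{8}
$$

Put $h=h_n(T)$ and $J_k=J_k(T+1)$, so that $\sum_{k\in\mathcal K_n}J_k\le M_nT=K_nh$. First uses of servers contribute at most $\min\{K_n,K_nh\}\le K_n\sqrt h$ to $R_n$. A use of server $k$ that follows $j\ge1$ earlier uses contributes at most
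$$
h^{1/4}j^{-3/4}+h^{-1/2}+(\hat\mu_{k,n}(j)-\mu_{k,n}-h^{-1/2})^+ .
$$
Sum these three terms over all uses. The first sum is at most $4h^{1/4}\sum_kJ_k^{1/4}\le4K_n\sqrt h$ by concavity. The second is at most $K_n\sqrt h$. The third is at most $\sum_kZ_k(h^{-1/2})$. By (8),
$$
\|R_n\|\le(6+\sqrt{\pi/2})K_n\sqrt h\le8\sqrt{\Gamma_nT}.\qquad\square
$$

*Proof of Theorem 2.* Fix a witness and set $u_n(t)=\sum_{k\in\mathcal K_n}\phi_kY_{k,n}(h_n(t))$. Since $\sum_{k\in\mathcal K_n}\phi_k\le M_n$, Lemma 2 and Minkowski's inequality give
$$
\|u_n(t)\|\le\frac{2M_n}{\sqrt{h_n(t)}}=2\sqrt{\Gamma_n/t}. \tag{9}
$$

In slot $t$, draw a schedule from the witness and delete every server whose origin $n$ has $Q_n(t)<M_n$. The resulting schedule is admissible. Consider the terms that this deletion removes from the objective in Step 2. Those with $n\ne o(k)$ are nonpositive. Those with $n=o(k)$ total at most $M_n^2$ for each $n$, because $V_n(t)\le Q_n(t)<M_n$. The optimality of $\sigma(t)$ and (1) now give
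$$
\sum_nV_n(t)\overline S_n(t)\ge\sum_nV_n(t)\bigl(\lambda_n+\varepsilon-u_n(t)\bigr)-\sum_nM_n^2 .
$$
We also have $|A_n-\overline S_n|\le2M_n$ and $|\overline S_n-S_n|\le M_n$, so $B_n\le5M_n^2T$. Substitution in (4) yields
$$
\mathbb E[L(T+1)]+2\varepsilon\sum_{t,n}\mathbb E[V_n(t)]
\le7T\sum_nM_n^2+2\sum_{t,n}\mathbb E\bigl[V_n(t)u_n(t)+D_n(t)e_n(t)\bigr]. \tag{10}
$$

The outcomes in a slot are conditionally independent, each with variance at most $1/4$. Thus $\|W_n(T)\|\le\frac12\sqrt{M_nT}$. By (5) and Lemma 3,
$$
\|D_n^*\|\le10\sqrt{\Gamma_nT},\qquad\sum_t\mathbb E[D_n(t)e_n(t)]\le80\,\Gamma_nT .
$$
By (9) and the Cauchy–Schwarz inequality, $\sum_n\mathbb E[V_n(t)u_n(t)]\le2\sqrt{\Gamma\,\mathbb E[L(t)]/t}$. Since $M_n^2\le\Gamma_n$, we obtain for every $T$
$$
\mathbb E[L(T+1)]+2\varepsilon\sum_{t,n}\mathbb E[V_n(t)]\le167\,\Gamma T+4\sum_t\sqrt{\Gamma\,\mathbb E[L(t)]/t}. \tag{11}
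$$

We claim that $\mathbb E[L(t)]\le256\,\Gamma t$ for all $t$. This holds at $t=1$. If it holds for all $t\le T$, then the right side of (11) is at most $(167+64)\Gamma T=231\,\Gamma T$, which proves it at $T+1$.

Consequently, $2\varepsilon\sum_{t,n}\mathbb E[V_n(t)]\le231\,\Gamma T$ for every $T$. The first assertion follows from $Q_n\le2V_n$.

For the second assertion, fix $\eta>0$. In the rest of this proof, implicit constants may depend on $\eta$ and the system. Define
$$
e'_n(t)=\sum_{k\in\sigma(t)\cap\mathcal K_n}(\overline\mu_{k,n}(t)-\mu_{k,n}-\eta)^+,\qquad
u'_n(t)=\sum_{k\in\mathcal K_n}\phi_k\bigl(Y_{k,n}(h_n(t))-\eta\bigr)^+ .
$$
By (2),
$$
V_nu_n+D_ne_n\le2\eta M_nV_n+V_nu'_n+D_ne'_n .
$$

Up to time $T$, the bonus in (3) exceeds $\eta/2$ for only $O(T^{1/3})$ values of $j$. Each corresponding use, and each first use, contributes at most $1$ to $\sum_te'_n(t)$. The remaining uses contribute at most $\sum_kZ_k(\eta/2)$. Hence $\|\sum_te'_n(t)\|=O(T^{1/3})$, and so $\sum_t\mathbb E[D_ne'_n]=O(T^{5/6})$.

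Next, (7) and the inequality $2^i\eta^2+\sqrt{h2^{-i}}\ge(h\eta^2)^{1/3}$ give
$$
\|(Y(h)-\eta)^+\|^2\le2e^{-(h\eta^2)^{1/3}}.
$$
Since $V_n(t)\le2M_nt$, it follows that $\sum_t\mathbb E[V_nu'_n]=O(1)$. Inequality (10) therefore implies
$$
\bigl(2\varepsilon-4\eta\max_nM_n\bigr)\sum_{t,n}\mathbb E[V_n(t)]\le7T\sum_nM_n^2+O(T^{5/6}).
$$
Divide by $T$, use $Q_n\le2V_n$, and let $T\to\infty$ and then $\eta\to0$. $\square$

## D Proof of Theorem 3

Throughout this appendix, $C$ denotes a universal constant that may change between occurrences. We replace Lemmas 2 and 3 by versions that measure relative error. Let $U_k(j,h)$ be the right side of (6). For $\mu_k>0$, define
$$
Y'_k(h)=\sup_{j\ge1}\bigl(1-U_k(j,h)/\mu_k\bigr)^+\in[0,1],
$$
and set $Y'_k(h)=0$ if $\mu_k=0$. When $k$ and $j$ are fixed, we write $x=j\mu_k$ and $s=j\hat\mu_k(j)$.

**Lemma 4.** $\mathbb E[Y'_k(h)^2]\le2048/h$.

*Proof.* Let $\mu_k>0$ and $0<y<1/2$. If $Y'_k(h)>y$, then $\theta=(1-y)\mu_k$ violates the constraint in (6) for some $j$. For this $j$,
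$$
x-s>yx+(hx/2)^{1/4}.
$$
A Bernoulli variable $X$ with mean $\mu_k$ satisfies $\mathbb E[e^{\beta(\mu_k-X)}]\le e^{\mu_k\beta^2/2}$ for $\beta\ge0$. Doob's maximal inequality then gives, for $a,v>0$,
$$
\mathbb P[\exists j:\ x\le v,\ x-s\ge a]\le e^{-a^2/(2v)} .
$$
Splitting into the ranges $2^i\le x<2^{i+1}$, we obtain
$$
\mathbb P[Y'_k(h)>y]\le\sum_{i\in\mathbb Z}\exp\bigl(-2^iy^2/4-\sqrt{h2^{-i}/32}\bigr).
$$
Integration and Proposition 1 give $\mathbb E[\min\{Y'_k(h),1/2\}^2]\le512/h$. The lemma follows from $Y'_k(h)\le2\min\{Y'_k(h),1/2\}$. $\square$

**Lemma 5.** *Let $h=\max\{1,T/K_n\}$ and $\ell=\ln(eM_n)$, and put $r=K_n(\sqrt h+h^{1/3}\ell)$. Under the assumptions of Theorem 3, algorithm $\mathrm{DMW}[\overline\mu']$ satisfies $\|W_n(T)\|\le\sqrt T$ and $\|R_n\|\le Cr$.*

*Proof.* Put $J_k=J_k(T+1)$ and
$$
\Lambda=\sum_{k\in\mathcal K_n}\mu_kJ_k=\sum_tS_n(t)+W_n(T).
$$
Departures cannot exceed arrivals, so $\sum_tS_n(t)\le T$. Hence $\mathbb E[W_n(T)^2]\le\mathbb E[\Lambda]\le T$ and $\|\Lambda\|\le2T\le2K_nh$.

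Since $U_k(j,h)$ is nondecreasing in $h$, it bounds every estimate computed from $j$ samples up to time $T$. The number $z=jU_k(j,h)$ satisfies $z\le s+(hz)^{1/4}$. If $z>x$, subadditivity of the fourth root and Young's inequality give
$$
(hz)^{1/4}\le(hx)^{1/4}+\tfrac14(z-x)+\tfrac34h^{1/3}.
$$
Rearranging and dividing by $j$, we obtain
$$
(U_k(j,h)-\mu_k)^+\le\frac43\left(\frac{(s-x-x/\sqrt h)^+}j+\frac{\mu_k}{\sqrt h}+\frac{(h\mu_k)^{1/4}}{j^{3/4}}\right)+\frac{h^{1/3}}j. \tag{12}
$$
We sum the four terms of (12) over all uses with $j\ge1$.

The first term vanishes if $\mu_k=0$. Otherwise, the Chernoff bound gives $\mathbb P[s\ge x+a]\le e^{-g(a)}$, where $g(a)=a^2/(2x+a)$. The function $g$ is superadditive because $g(a)/a$ increases. Also, $g(x/\sqrt h)\ge x/(3h)$ and $g(a)\ge\min\{a^2/(4x),a/2\}$. Integration yields
$$
\|(s-x-x/\sqrt h)^+\|^2\le(4x+8)e^{-x/(3h)}.
$$
The left side is also at most $\mathrm{Var}(s)\le x$. Using the first bound for $x\ge1$ and the second for $x<1$, it is at most $12xe^{-x/(3h)}$. For each server, the sum of the first terms thus has norm at most
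$$
\sum_{j\ge1}\sqrt{12\mu_k/j}\;e^{-j\mu_k/(6h)}\le\sqrt{72\pi h}.
$$

The second terms sum to at most $\Lambda/\sqrt h$. By Young's inequality, the third terms sum to at most
$$
4\sum_k(h\mu_kJ_k)^{1/4}\le3K_n\sqrt h+\Lambda/\sqrt h .
$$
Since $\sum_kJ_k\le M_nK_nh$, concavity bounds the sum of the fourth terms by $K_nh^{1/3}(1+\ln(1+M_nh))\le Cr$. First uses contribute at most $K_n$. Adding these bounds proves the lemma. $\square$

*Proof of Theorem 3.* Fix a witness. For $k\in\mathcal K_n$, let $p_k=\phi_k\mu_k/\sum_{i\in\mathcal K_n}\phi_i\mu_i$, and define
$$
u_n(t)=2\sum_{k\in\mathcal K_n}p_k\,Y'_k(\max\{1,t/K_n\}).
$$
Lemma 4 gives $\|u_n(t)\|\le C\sqrt{K_n/t}$. By (1), $Y'_k\le1$ and $\lambda_n+\varepsilon\le2$,
$$
\sum_{k\in\mathcal K_n}\phi_k\overline\mu'_k(t)\ge(\lambda_n+\varepsilon)(1-u_n(t)/2)\ge\lambda_n+\varepsilon-u_n(t).
$$
Restricting the witness to the queues with $Q_n(t)\ge M_n$, as in Appendix C, we obtain
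$$
\sum_nV_n(t)\overline S_n(t)\ge\sum_nV_n(t)\bigl(\lambda_n+\varepsilon-u_n(t)\bigr)-2\sum_nM_n. \tag{13}
$$

Fix $n$, and take $h$, $\ell$ and $r$ from Lemma 5. For $t\le T$, we have $D_n(t)\le Q_n(t)\le T$. Together with (5) and Lemma 5, this gives $\|D_n^*\|\le C\min\{T,r\}$.

Both $S_n(t)$ and $\overline S_n(t)$ lie in $[0,m]$, where $m=\min\{K_n,T\}\le\min\{T,r\}$. Moreover, $\sum_t\mathbb E[\overline S_n(t)]\le\mathbb E[\Lambda+R_n]\le T+Cr$. Therefore $B_n\le T+m(3T+Cr)$, and
$$
B_n+2\sum_t\mathbb E[D_n(t)e_n(t)]\le C\bigl(K_nT+r\min\{T,r\}\bigr). \tag{14}
$$
We bound the last product in two cases.

- If $h\le\ell^{3/2}$, then $r\le2K_n\ell^{3/2}$, so $rT\le2K_nT\ell^{3/2}$.
- If $h>\ell^{3/2}$, then $T=K_nh$, so $r^2\le2K_nT(1+h^{-1/3}\ell^2)\le4K_nT\ell^{3/2}$.

In both cases, the right side of (14) is at most $CK_nT\ell^{3/2}$.

Let $\Gamma'=\sum_nK_n\ln^{3/2}(eM_n)$. Substituting (13) and (14) in (4), and applying the Cauchy–Schwarz inequality to the terms $V_nu_n$, gives
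$$
\mathbb E[L(T+1)]+2\varepsilon\sum_{t,n}\mathbb E[V_n(t)]\le C_0\Gamma'T+C_0\sum_t\sqrt{\Gamma'\,\mathbb E[L(t)]/t}
$$
for a universal constant $C_0\ge1$. The induction used for (11) shows that $\mathbb E[L(t)]\le4C_0^2\Gamma't$, so the right side is at most $3C_0^2\Gamma'T$. The theorem follows from $Q_n\le2V_n$. $\square$
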